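# A Square-Root Law for Exact Decomposed Learning under Random Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Learning (DecL) trains a structured predictor by comparing each gold output only with nearby outputs. It is *exact* when it accepts the same weights as global learning. We ask how far the comparisons must reach when $n$ binary labels with singleton scores are coupled by a fixed number of random linear inequalities. Suppose the coefficients are independent and bounded with bounded densities, the right-hand sides are bounded away from zero, and polynomially many gold outputs maximize scores that are independent of the constraints. We show that, with high probability, changing $O(\sqrt n)$ labels at a time is exact for every subadditive loss, and $e^{O(\sqrt n)}$ competitors per example suffice. Both orders are optimal for binding, uniformly random packing constraints with distinct scores and linearly independent inputs. The main tool is a result on subset sums: among $n$ such random vectors, *every* subset of $C\sqrt n$ vectors can be balanced to superpolynomial precision.

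## 1. Introduction

Many structured predictors score their labels separately and couple them through constraints. Max-margin training then has to separate each gold output from exponentially many competitors. Samdani & Roth (2012) proposed Decomposed Learning, whose basic form, DecL-$K$, keeps only the competitors that differ from the gold output in at most $K$ labels. They showed that this can lose nothing. With $k$ OR constraints, for example, DecL-$(k+1)$ is exact regardless of the number of labels.

Their guarantees concern logical constraints and $0/1$ matrices, while their synthetic experiment uses ten labels and randomly generated linear constraints. There, DecL-2 and DecL-3 come close to global learning. This suggests a question: **under random linear constraints, how fast must $K$ grow with the number of labels $n$ for DecL-$K$ to be exact?**

We show that the answer is $\sqrt n$, with the same exponent for every fixed number of constraints. The upper bound (Theorem 2) allows independent bounded coefficients with arbitrary bounded densities, so it covers small perturbations of adversarial matrices. It requires right-hand sides bounded away from zero and gold outputs that maximize scores independent of the matrix. The lower bound (Theorem 3) holds for binding, uniformly random packing constraints, distinct scores and linearly independent inputs. It applies to every loss and every choice of neighborhoods. Some assumption on the gold outputs is needed, since even one random constraint has feasible outputs that require $K=\Omega(n)$ (Proposition 1).

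Exact neighborhoods correspond to edges of the output polytope, a classical fact in local search (Papadimitriou & Steiglitz, 1982) that Berden et al. (2025) use for training. The pseudo-max method (Sontag et al., 2010) uses single flips and aims at asymptotic consistency. For $k$ constraints with integer coefficients of magnitude at most $H$, Graver basis bounds limit edge lengths to $(2kH+1)^k$ (Eisenbrand et al., 2018). For one constraint, Chen et al. (2024) give exchange arguments that apply once $\tilde O(\sqrt H)$ distinct weights are present. These bounds are polynomial in the inverse precision of the coefficients, whereas ours is logarithmic. We know of no earlier sublinear bound for random real coefficients.

Lueker (1998) showed that a *fixed* set of random numbers has very dense subset sums; see Becchetti et al. (2022) for vectors. We need density for all large subsets at once. Our proof tracks the volume of approximable points, as Lueker and da Cunha et al. (2022) do. It bounds the chance of slow growth by adapting an argument of Erdős & Heilbronn (1964) and Olson (1968) from finite groups to $\mathbb R^k$. The perturbation model and the idea behind Lemma 1 are due to Beier & Vöcking (2006).

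Sec. 2 gives the setting and Sec. 3 reviews exactness. Sec. 4 constructs our decomposition and Sec. 5 states the results. The longer proofs are in the supplement.

## 2. Problem Setting

Let $n\ge2$, and let $A\in\mathbb R^{k\times n}$ have columns $a_1,\dots,a_n$. The output space and the singleton scoring function are

$$\mathcal Y=\{y\in\{0,1\}^n: Ay\le b\},\qquad f(x,y;w)=\sum_{i=1}^n y_i\,w_i\cdot x .$$

The *slack* of $y$ is $\min_r(b-Ay)_r$. We write $y\oplus s$ for $y$ with the labels in $s\subseteq[n]$ flipped. The norm $\|\cdot\|$ is the maximum norm, $|\cdot|$ is cardinality or Lebesgue measure, and $C$ denotes absolute constants. The training data are $(x^1,y^1),\dots,(x^m,y^m)\in\mathbb R^d\times\mathcal Y$.

**Assumption 1 (random constraints):** The entries of $A$ are independent, lie in $[-1,1]$, and have densities bounded by $\phi\ge1$.

**Assumption 2 (gold outputs):** The vector $b$ is fixed, with $|b_r|\ge1$ for all $r$. Each $y^j$ maximizes $c^j\cdot y$ over $\mathcal Y$, where $c^j\in\mathbb R^n$ is independent of $A$ and ties are broken in a fixed order.

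For instance, $c^j_i=w^0_i\cdot x^j$ for target weights $w^0$ and inputs chosen independently of the constraints. Claims about gold outputs are vacuous when $\mathcal Y$ is empty.

## 3. Global and Decomposed Learning

We use the definitions of Samdani & Roth (2012). Fix a loss $\Delta\ge0$ with $\Delta(y,y)=0$.

**Global Learning** accepts the set $W^*$ of weights satisfying

$$f(x^j,y^j;w)\ge f(x^j,y;w)+\Delta(y^j,y)\tag{1}$$

for all $j$ and all $y\in\mathcal Y$.

**Decomposed Learning** accepts the set $W^{dec}\supseteq W^*$ obtained by imposing (1) only for $y$ in a neighborhood $nbr(y^j)$. A *decomposition* $\mathcal S$ is a family of subsets of $[n]$, none containing another. Its neighborhood consists of the feasible outputs $y^j\oplus s$ with $s$ contained in a member of $\mathcal S$. DecL-$K$ uses all sets of size $K$.

**Exactness** means $W^{dec}=W^*$.

**Subadditivity** means $\Delta(y,y\oplus(s_1\cup s_2))\le\Delta(y,y\oplus s_1)+\Delta(y,y\oplus s_2)$ whenever all four outputs are feasible. The Hamming, zero-one and perceptron ($\Delta=0$) losses have this property.

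Call $y'\in\mathcal Y$ *essential* for $y\in\mathcal Y$ if some $c'\in\mathbb R^n$ satisfies $c'\cdot y'>c'\cdot y>c'\cdot y''$ for all $y''\in\mathcal Y\setminus\{y,y'\}$.

**Observation 1 (Necessary competitors).** *If $x^1,\dots,x^m$ are linearly independent, then for any loss, exactness requires $nbr(y^j)$ to contain every output essential for $y^j$.*

Suppose an essential $y'$ is missing. By linear independence, we can choose $w$ to give example $j$ the scores $\lambda c'$ and every other example $j'$ the scores $\lambda(2y^{j'}-\mathbf 1)$. For large $\lambda$, the only violated instance of (1) is the one for $(j,y')$. Hence $w\in W^{dec}\setminus W^*$.

**Remark ($0/1$ coefficients).** Corollary 3 of Samdani & Roth (2012) asserts that DecL-$3k$ is exact for $k$ linear equations or inequalities with $0/1$ coefficients, under an overlap condition. If that condition means that each pair of variables occurs together in at most one constraint, the assertion needs a further hypothesis.

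To see this, take variables $g_1,\dots,g_{49}$ for the points of the affine plane of order 7. Add variables $h_i$ with $g_i+h_i=1$ and $h_i+g_{i+1}=1$ for $i\le48$. For each of the 56 lines, require its seven point variables and seven new variables to sum to 7. There are exactly two solutions. They differ in all $489$ variables, while $3k=456$.

## 4. Decomposing by Balanced Splits

A long move away from the gold output is redundant if it splits into two feasible moves. Such a split exists when the two parts can be made to use the constraints almost equally.

**Definition 1.** *A nonempty set $s\subseteq[n]$ is **$\sigma$-splittable** if for every $\chi\in\{\pm1\}^s$ there is $\epsilon\in\{\pm1\}^s\setminus\{\chi,-\chi\}$ with $\|\sum_{i\in s}\epsilon_ia_i\|\le\sigma$. Otherwise $s$ is **$\sigma$-rigid**. The decomposition $\mathcal S_\sigma$ consists of the maximal $\sigma$-rigid sets.*

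Singletons are rigid, and $\mathcal S_\sigma$ depends only on $A$ and $\sigma$.

**Observation 2 (Sufficient competitors).** *If every gold output has slack at least $\sigma$, then DecL with $\mathcal S_\sigma$ is exact for every subadditive loss.*

Let $y$ be a gold output and let $y\oplus s$ be feasible, with $s$ splittable. Apply Definition 1 with $\chi_i=1-2y_i$. The sets $s_1=\{i\in s:\epsilon_i=\chi_i\}$ and $s_2=s\setminus s_1$ are nonempty, and

$$A(y\oplus s_{1,2})=\tfrac12Ay+\tfrac12A(y\oplus s)\pm\tfrac12\sum_{i\in s}\epsilon_ia_i\le b .$$

Score changes add and the loss is subadditive. So (1) for $y\oplus s_1$ and $y\oplus s_2$ implies (1) for $y\oplus s$. Induction on $|s|$ proves the observation.

A simple example shows where $\sqrt n$ comes from. Among $n$ uniform numbers in $[0,1]$, about $\sqrt n/2$ lie within $1/(4\sqrt n)$ of $1/2$, and an odd number of them cannot be balanced. The difficulty is to exclude all much larger obstructions, in any dimension and at any scale.

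## 5. Theoretical Analysis

Our general result bounds the size and the number of rigid sets together.

**Theorem 1.** *Under Assumption 1, let $0<\sigma,\delta\le1$. With probability at least $1-\delta$,*

$$\sum_{s\ \sigma\text{-rigid}}e^{|s|}\le e^{M},\qquad M=Ck^4\Big(\sqrt{\phi n}+\log n\,\log\frac2\sigma+\log\frac1\delta\Big).$$

In particular, every set of more than $M$ columns has a signed sum of norm at most $\sigma$. For fixed $k,\phi,\delta$, we have $M=O(\sqrt n)$ even at precision $\sigma=e^{-\sqrt n/\log n}$.

### 5.1. Exactness at the Gold Outputs

Optimizing pushes an output toward the boundary of the feasible region, but rarely very close to it.

**Lemma 1.** *Under Assumptions 1 and 2, for $0<\sigma\le1$, a given gold output has slack less than $\sigma$ with probability at most $5kn^2\phi^2\sigma$.*

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\delta\le1$, $\sigma=\delta/(10kmn^2\phi^2)$ and*

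$$M=Ck^4\Big(\sqrt{\phi n}+\log n\,\log\frac{kmn\phi}{\delta}\Big).$$

*With probability at least $1-\delta$, the following hold for every subadditive loss.*

1. *DecL-$K$ is exact for $K=\min(n,\lfloor M\rfloor)$.*
2. *DecL with $\mathcal S_\sigma$ is exact. Its sets have size at most $M$, and its neighborhoods contain at most $e^M$ outputs.*

For fixed $k$ and $\phi$, we have $M=O(\sqrt n)$ whenever $m/\delta\le e^{\sqrt n/\log n}$.

### 5.2. Matching Lower Bounds

We now consider packing constraints. The condition on positive scores below makes the constraints bind.

**Theorem 3.** *Fix $k\ge1$, $\beta\in(0,1/2)$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for large $n$. Let the entries of $A$ be independent and uniform on $[0,1]$, and fix $b$ with $\min_rb_r=\beta n$. Fix $c\in\mathbb R^n$ with distinct entries, at least $(2\beta+\varepsilon)n$ of them positive, and let $y$ maximize $c\cdot y$ over $\mathcal Y$. With probability at least $1-e^{-\kappa\sqrt n}$, at least $e^{\kappa\sqrt n}$ outputs at Hamming distance at least $\kappa\sqrt n$ from $y$ are essential for $y$.*

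By Observation 1, neither order in Theorem 2 can be improved. This remains true if the neighborhoods are chosen with knowledge of the whole data set. For fixed $k$, the factor $\sqrt\phi$ is also necessary, for $\phi$ up to a small multiple of $n$ (Supplement C).

**Corollary 1.** *In the setting of Theorem 3, with ties broken in a fixed order and with probability tending to one, the vertex $y$ of $\operatorname{conv}\mathcal Y$ has degree $e^{\Theta(\sqrt n)}$ and its longest edge has Hamming length $\Theta(\sqrt n)$.*

Other vertices of the same polytope can behave very differently.

**Proposition 1.** *Let $k=1$, let the coefficients be independent and uniform on $[0,1]$, and let $b=\beta n$ for a fixed $\beta\in(0,1/2)$. With probability tending to one, some $y\in\mathcal Y$ has an essential output at Hamming distance $\Omega(n)$.*

## 6. Conclusion

Under a fixed number of random linear inequalities, and for gold outputs generated by independent scores, exact decomposed learning needs to change only $O(\sqrt n)$ labels at a time. Random packing constraints show that this order is necessary. These results describe how local learning can be. They do not give a speed-up, since for fixed $k$ inference already has polynomial smoothed complexity (Beier & Vöcking, 2006).

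We have not optimized the dependence on $k$. Our lower bound for a given data set uses linearly independent inputs. When $m\gg d$, constraints from one example can imply those of another, and we leave open whether a smaller radius is then exact.

## Supplement

### A. Proof of Theorem 1

For $T\subseteq[n]$, let $\Sigma(T)=\{\sum_{i\in T}\pm a_i\}$ be the set of signed sums, with $\Sigma(\emptyset)=\{0\}$. Call $T$ *rich* if every point of some cube $z+[-k-3,k+3]^k$ lies within $\sigma$ of $\Sigma(T)$. Otherwise call $T$ *poor*. Supersets of rich sets are rich. We show that large poor sets are very unlikely, and that rigid sets are assembled from poor ones.

Put $R=8k^2$ and $Q=[-R,R]^k$. We use the theorem of Raikov (1939): nonempty compact subsets $X,X'$ of a circle of length $\tau$ satisfy $|X+X'|\ge\min(\tau,|X|+|X'|)$.

**Lemma 2.** *Let $B=-B\subseteq[-4,4]$ be compact with $|B|\ge\omega>0$, and let $0<h\le2R$. There is a set $H\subseteq[-R,R]$ with $|H|\ge h$, each point of which is a sum of at most $5h/\omega+3$ elements of $B$ with all partial sums in $[-R,R]$.*

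*Proof.* Let $\tau=\max B\ge\omega/2$. The image of $B\cap[0,\tau]$ in $\mathbb R/\tau\mathbb Z$ has measure at least $\omega/2$. Its $j$-fold sumset is compact and has measure at least $\min(\tau,j\omega/2)$. We can reach the representative in $[0,\tau)$ of any point of this sumset in at most $2j$ steps, by subtracting $\tau$ whenever needed. The partial sums stay in $[0,2\tau)\subseteq[-R,R]$.

If $h\le\tau$, take $j=\lceil2h/\omega\rceil$. If $h>\tau$, take $j=\lceil2\tau/\omega\rceil$, which gives all of $[0,\tau)$. At most $h/(2\tau)+1\le h/\omega+1$ further steps of $\pm\tau$ then reach any point of $[-h/2,h/2]$. In both cases $2j\le4h/\omega+2$. ∎

For a compact $S\subset\mathbb R^k$ of positive measure, define two versions of its largest local density:

$$\theta(S)=\max_z\frac{|S\cap(z+Q)|}{|Q|},\qquad F(S)=\max_z\frac1{|Q|}\int_Se^{-\|x-z\|/R}\,dx .$$

Both are translation invariant and monotone in $S$. Since $\int_{\mathbb R^k}e^{-\|x\|/R}dx=k!\,|Q|$,

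$$\theta(S)/e\le F(S)\le k^k.\tag{2}$$

**Lemma 3.** *Fix $S$ with $\theta(S)\le3/4$. Let $a$ be a column of $A$ and let $S'=(S+a)\cup(S-a)$. For $0<\alpha\le\alpha_0:=1/(600k)$,*

$$\Pr\big[F(S')\le(1+\alpha)F(S)\big]\le Ck^3\phi\,F(S)^{1/k}\alpha .$$

*Proof.* Write $F=F(S)$ and $\theta=\theta(S)$. Let $z$ attain $F$, and let $\mu$ be the measure with density $e^{-\|x-z\|/R}/|Q|$. Then $\mu(S)=F$, and $\mu(E+u)\le e^{\|u\|/R}\mu(E)$ for all $E,u$. Put $g(u)=\mu(S\triangle(S+u))$, a continuous function of $u$.

*Slow growth makes $S$ nearly periodic.* The set $S'$ is a translate of both $S\cup(S+2a)$ and $S\cup(S-2a)$. So $F(S')\le(1+\alpha)F$ implies $\mu((S\pm2a)\setminus S)\le\alpha F$. Since $S\setminus(S+2a)=((S-2a)\setminus S)+2a$, it follows that

$$g(2a)\le(1+e^{1/4})\alpha F\le3\alpha F.$$

If $\|u\|,\|u'\|\le2$ and $g(u),g(u')\le3\alpha F$, then $g(u-u')\le e^{1/4}(g(u)+g(u'))\le8\alpha F$. With $\mathbf 1_r$ the $r$-th unit vector, define

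$$B_r=\{\tau\in[-4,4]:g(\tau\mathbf 1_r)\le8\alpha F,\ g(-\tau\mathbf 1_r)\le8\alpha F\}.$$

Given the other coordinates of $a$, the values of the $r$-th coordinate of $2a$ that cause slow growth lie in a translate of $B_r$. The probability in question is therefore at most $\phi\omega$, where $\omega=\min_r|B_r|$. We may assume $\omega>0$.

*There are few near-periods.* Let $h=2R\min(1,(2\theta)^{1/k})$ and $J=5h/\omega+3$. Apply Lemma 2 to each $B_r$, and let $H\subseteq Q$ be the product of the resulting sets. Every $u\in H$ is reached in at most $kJ$ steps of the form $\tau\mathbf 1_r$ with $\tau\in B_r$, and all partial sums lie in $Q$. The triangle inequality for symmetric differences gives

$$g(u)\le8e\,kJ\alpha F\qquad(u\in H).$$

On the other hand, $|H|\ge|Q|\min(1,2\theta)$, so

$$\frac1{|H|}\int_H\mu(S\cap(S+u))\,du=\int_S\frac{|S\cap(x-H)|}{|H|}\,d\mu(x)\le\frac{\theta|Q|}{|H|}F\le\frac34F .$$

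Hence some $u\in H$ has $g(u)\ge F/4$, and $J\ge1/(87k\alpha)>6$. Thus $5h/\omega\ge J/2$, which gives $\omega\le870\,hk\alpha$. Finally, $h\le4eRF^{1/k}$ by (2). ∎

**Lemma 4.** *There are $\Gamma=Ck^5\phi\ge1$ and $t=Ck^2\log(2k/\sigma)$ such that a fixed set $T$ of size $\ell\ge\Gamma$ is poor with probability at most $15^\ell(\Gamma/\ell)^{\ell-t}$.*

*Proof.* Reveal the columns of $T$ in order. Start from $S=[-\sigma/2,\sigma/2]^k$, and at each step replace $S$ by $(S+a)\cup(S-a)$. When $\theta(S)$ exceeds $3/4$, end the current *phase* and restart from the initial cube.

*Two completed phases make $T$ rich.* Let their final sets $S_1,S_2$ have density above $3/4$ in $z_1+Q$ and $z_2+Q$. For $\|u\|\le k+3$, consider

$$S_1\cap(z_1+Q)\quad\text{and}\quad z_1+z_2+u-\big(S_2\cap(z_2+Q)\big).$$

Both lie in $(z_1+Q)\cup(z_1+u+Q)$, whose volume is at most $(1+k(k+3)/(2R))|Q|\le\frac54|Q|$. They therefore intersect, and $z_1+z_2+u\in S_1+S_2$. Every point of $S_1+S_2$ is within $\sigma$ of a signed sum of the columns used in the two phases. So $T$ is rich.

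*Failing to complete two phases is unlikely.* Call a step *big* if it multiplies $F$ by more than $1+\alpha_0$, and *small* otherwise. Each phase starts with $F\ge e^{-1}(\sigma/2R)^k$. By (2), two phases contain at most $t$ big steps.

Let $\xi_i\ge0$ be the increase of $F^{1/k}$ at step $i$, before any restart. Over two phases these increases total at most $2k$. A small step with growth factor $1+\alpha$ has $\xi_i\ge F^{1/k}\alpha/(2k)$. By Lemma 3, conditionally on the past,

$$\Pr[\text{step }i\text{ is small and }\xi_i\le v]\le Lv\qquad(v>0),$$

where $L=Ck^4\phi$. Set $\Gamma=kL$ and $\lambda=\ell/k\ge L$. Define $X_i=1$ for a big step and $X_i=(\lambda/L)e^{-\lambda\xi_i}$ for a small step. Then

$$\mathbb E[X_i\mid\text{past}]\le1+\frac\lambda L\int_0^\infty\lambda e^{-\lambda v}Lv\,dv=2,$$

so $\mathbb E\prod_iX_i\le2^\ell$. If $T$ is poor, all its steps belong to at most two phases, and

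$$\prod_iX_i\ge(\lambda/L)^{\ell-t}e^{-2k\lambda}=(\ell/\Gamma)^{\ell-t}e^{-2\ell}.$$

Markov's inequality and $2e^2<15$ finish the proof. ∎

The cube of a rich set may be far from the origin. We use other columns to move it there.

**Lemma 5.** *Suppose every $k$ columns of $A$ are linearly independent, as holds almost surely. Then every $\sigma$-rigid set is a disjoint union of a set of size at most $k+2$ and $2k$ poor sets, possibly empty.*

*Proof.* Let $s$ be rigid with $|s|>k+2$, and set aside two elements $p,q\in s$. Write $Z(U)=\sum_{i\in U}[-1,1]a_i$.

From $s\setminus\{p,q\}$, successively extract groups $G_1,G_2,\dots$ of $k$ columns, each maximizing the absolute determinant among the remaining columns. The last group may be smaller. By Cramer's rule, $a_i\in Z(G_{j-1})$ for every $i\in G_j$ with $j\ge2$.

Number the elements within each group. For each parity and each position in $[k]$, form a *block* from the elements at that position in the groups $G_j$, $j\ge2$, of that parity. These $2k$ blocks partition $s\setminus(G_1\cup\{p,q\})$.

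Let $T$ be a block and let $U=s\setminus(T\cup\{p,q\})$. The groups preceding those met by $T$ are distinct and lie in $U$. Therefore $Z(T)\subseteq Z(U)$.

Suppose $T$ is rich, with its cube centered at $z$. Choose $z'\in\Sigma(T)$ with $\|z'-z\|\le1$. As $-z'\in Z(U)$, the polytope

$$\Big\{\nu\in[-1,1]^U:\sum_{i\in U}\nu_ia_i=-z'\Big\}$$

is nonempty. A vertex of it has at most $k$ coordinates outside $\{\pm1\}$. Rounding these, as in Bárány & Grinberg (1981), gives signs with $\|z'+\sum_{i\in U}\epsilon_ia_i\|\le k$.

Given any $\chi\in\{\pm1\}^s$, set $\epsilon_p=\chi_p$ and $\epsilon_q=-\chi_q$. The point $-\sum_{i\in s\setminus T}\epsilon_ia_i$ is within $k+3$ of $z$, so it is within $\sigma$ of a signed sum of $T$. This gives $\epsilon\ne\pm\chi$ with $\|\sum_{i\in s}\epsilon_ia_i\|\le\sigma$, contradicting rigidity. Hence every block is poor. ∎

*Proof of Theorem 1.* By Lemma 4, a set of size $\ell\ge1$ is poor with probability at most $n^t(15\Gamma/\ell)^\ell$. This bound is trivial for $\ell<\Gamma$. Using $\binom n\ell\le n^\ell/\ell!$ and $\ell^\ell\ge\ell!$,

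$$\mathbb E\sum_{T\text{ poor}}e^{|T|}\le n^t\sum_{\ell\ge0}\frac{(15e\Gamma n)^\ell}{(\ell!)^2}\le n^te^{2\sqrt{15e\Gamma n}} .$$

By Markov's inequality and Lemma 5, with probability at least $1-\delta$,

$$\sum_{s\text{ rigid}}e^{|s|}\le(1+en)^{k+2}\Big(\delta^{-1}n^te^{2\sqrt{15e\Gamma n}}\Big)^{2k}\le e^M.\qquad∎$$

### B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* This is a version of the feasibility-gap argument of Beier & Vöcking (2006), included for completeness.

Condition on the score vector, which fixes a ranking of $\{0,1\}^n$. Also condition on all rows of $A$ but one, and consider only outputs satisfying those rows. Write the remaining constraint as $a\cdot y\le b$, and call $a\cdot y$ the *load* of $y$. Let $I=(b-\sigma,b]$. Since $|b|\ge1$, we have $0\notin I$.

Suppose the gold output has load in $I$. Let $y^\circ$ be the top-ranked output with load at most $b-\sigma$, if one exists. Let $z$ have minimum load among the outputs ranked above $y^\circ$, or among all outputs if $y^\circ$ does not exist. All candidates have load above $b-\sigma$, and the gold output is a candidate. So $a\cdot z\in I$, and $z\ne0$.

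*Case 1: for some $i$, $z_i=1$ and either $y^\circ_i=0$ or $y^\circ$ does not exist.* Then $y^\circ$, or its absence, is recovered by searching only the outputs with $y_i=0$. This search does not involve $a_i$. Among outputs with $y_i=1$ ranked above its result, the minimum load is $a_i$ plus a quantity independent of $a_i$. In Case 1 this minimum lies in $I$. For each $i$, that event has probability at most $\phi\sigma$.

*Case 2: $z\le y^\circ$ coordinatewise.* Since $z\notin\{0,y^\circ\}$, there are $i,i'$ with $z_i=y_i^\circ=y^\circ_{i'}=1$ and $z_{i'}=0$. Now $y^\circ$ is recovered by searching the outputs with $y_i=y_{i'}=1$. This search involves $a_i,a_{i'}$ only through $u=a_i+a_{i'}$. Among outputs with $y_i=1$ and $y_{i'}=0$ ranked above its result, the minimum load is $a_i$ plus a function of $u$ and the other entries. In Case 2 this minimum lies in $I$. The pair $(a_i,u)$ has density at most $\phi^2$, and $|u|\le2$. So for each $i,i'$, that event has probability at most $4\phi^2\sigma$.

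Summing over indices and rows gives $k(n\phi+4n^2\phi^2)\sigma\le5kn^2\phi^2\sigma$. ∎

*Proof of Theorem 2.* By Lemma 1, all gold outputs have slack at least $\sigma$ except with probability $\delta/2$. Observation 2 then makes $\mathcal S_\sigma$ exact. Apply Theorem 1 with failure probability $\delta/2$. Every member of $\mathcal S_\sigma$ has size at most $M$, and each neighborhood has at most $\sum_{s\in\mathcal S_\sigma}2^{|s|}\le e^M$ outputs. The neighborhoods of DecL-$K$ contain those of $\mathcal S_\sigma$. ∎

### C. Proofs of the Lower Bounds

*Proof of Theorem 3.* We identify outputs with sets of items. The essential moves will insert one heavy item and remove many light ones.

Choose $\gamma>0$ with $(2k+4)\gamma<\min(\varepsilon/3,\beta/2)$, and put

$$\Lambda=4(2/\gamma)^{k/2},\qquad\eta=\Lambda/\sqrt n,\qquad q=\lceil2/\eta\rceil .$$

Take $n$ large enough that $\eta\le\gamma$. Let $I_+$ and $I_-$ consist of the $\lceil\gamma n\rceil$ items with the highest and the lowest scores, respectively. Call $i$ *ordinary* if $i\notin I_+\cup I_-$ and $a_i\in[\gamma,1-\gamma]^k$. For each row $r$, define

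$$T_r=\{i\in I_+:A_{ri}\in[\eta/2,\eta],\ A_{r'i}\in[\gamma/2,\gamma]\text{ for }r'\ne r\}.$$

Then $\mathbb E|T_r|\ge n\eta(\gamma/2)^k=16/\eta\ge4q$. By Chernoff bounds, the following hold with probability $1-e^{-\Omega(\sqrt n)}$:

- At most $(2k+4)\gamma n$ items are not ordinary.
- The positive-score items have total load at least $(\beta+\varepsilon/3)n$ in every row.
- Some $p\in I_-$ has $a_p\in[1-\gamma/2,1]^k$.
- $|T_r|\ge2q$ for every $r$.

*Locating the gold output.* Since some capacity equals $\beta n$, the output $y$ omits at least $\varepsilon n/3$ positive-score items. One of them, $i_0$, is ordinary. Adding $i_0$ must be infeasible, so some row $r$ has $(b-Ay)_r<1-\gamma$. Thus $y$ contains more than $\beta n-1$ items, including an ordinary item $i_1$.

Every item of $T_r$ has a higher score than $i_1$ and no larger coefficient in any row. Optimality forces $T_r\subseteq y$. Likewise, $p$ has a lower score than $i_0$ and no smaller coefficient, so $p\notin y$.

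*Counting moves.* Say that $U\subseteq T_r$ *makes room* if $y_U=(y\setminus U)\cup\{p\}$ is feasible. Such a set frees at least $\gamma/2$ in row $r$, so $|U|\ge u:=\gamma/(2\eta)$. Every $q$-subset of $T_r$ frees at least 1 in every row, and so contains an inclusion-minimal set that makes room. A given minimal $U$ lies in at most a fraction $(q/|T_r|)^{|U|}\le2^{-u}$ of the $q$-subsets. There are therefore at least $2^u$ minimal sets.

*These moves are essential.* For a minimal $U$, set $c'_p=1$, set $c'_i=1/(|U|+1)$ for $i\in U$, and set $c'_i=2(2y_i-1)$ elsewhere. The output $y_U$ scores higher than $y$. An output that changes a label outside $U\cup\{p\}$ scores at least 1 below $y$. Any remaining feasible output other than $y$ and $y_U$ omits $p$, by minimality. It is then a proper subset of $y$ obtained by deleting items of $U$, and scores below $y$. So $y_U$ is essential. Since $u=\Omega(\sqrt n)$, the theorem follows. ∎

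*Dependence on $\phi$.* Let $4\le\phi\le\min(\beta,\gamma^2/\Lambda^2)n$. Append an item with negative score and independent coefficients uniform on $[\phi/2,\phi]$. The gold output omits it, and we use it as $p$. Repeat the proof with $\eta=\Lambda\sqrt{\phi/n}$ and $q=\lceil2\phi/\eta\rceil$. Now $\mathbb E|T_r|\ge16\phi/\eta\ge4q$, and making room requires at least $u=\phi/(4\eta)=\Omega(\sqrt{\phi n})$ items. Dividing $A$ and $b$ by $\phi$ gives an instance satisfying Assumptions 1 and 2.

*Proof of Corollary 1.* Let $y'$ be essential for $y$, with scores $c'$. Since $y$ is not optimal for $c'$, it has an improving adjacent vertex, which can only be $y'$. So Theorem 3 gives the lower bounds.

For the upper bounds, use the proof of Theorem 2 with $m=1$ and $\delta=1/n$. If $s$ is splittable and $y\oplus s$ is feasible, the proof of Observation 2 gives two other feasible outputs with the same sum as $y$ and $y\oplus s$. These two vertices are then not adjacent. So every edge at $y$ flips a rigid set, and Theorem 1 bounds the size and number of such sets. ∎

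*Proof of Proposition 1.* Write $a$ for the single row of $A$. Let $\varepsilon=\frac12\min(\beta,\frac12-\beta)$, and let $T$ consist of the first $\lfloor\varepsilon n\rfloor$ items. Take $\sigma=e^{-\kappa n}$, with $\kappa>0$ small enough that $t\le|T|/2$ in Lemma 4. With probability tending to one, $T$ is rich and the remaining items have total load above $\beta n+1$.

The subset sums of $T$ then approximate every point of an interval $[z-2,z+2]$ within $\sigma$, where $-1\le z\le\varepsilon n+1$. Some prefix of the remaining items has load within 1 of $b-z$. Hence every point of $[b-1,b+1]$ is within $\sigma$ of a subset sum of $a$. In particular, there are feasible outputs with loads in $[b-2\sigma,b]$ and in $[b-5\sigma,b-3\sigma]$.

Almost surely all loads are distinct. Let $y'$ and $y$ be the feasible outputs with the largest and second largest loads. Then $y'$ is essential for $y$, with $c'=a$, and $|a\cdot(y'-y)|\le5\sigma$.

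At most $(2e/\gamma)^{\gamma n}$ nonzero vectors $v\in\{0,\pm1\}^n$ have at most $\gamma n$ nonzero entries. Each satisfies $|a\cdot v|\le5\sigma$ with probability at most $10\sigma$. For a small constant $\gamma$, the union bound tends to zero. So $y$ and $y'$ differ in more than $\gamma n$ labels with probability tending to one. ∎

## References

Bárány, I. and Grinberg, V. S. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41, 1981.

Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E., and Trevisan, L. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

Berden, S., Mahmutoğulları, A. İ., Tsouros, D., and Guns, T. Solver-free decision-focused learning for linear optimization problems. *NeurIPS*, 2025.

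Chen, L., Lian, J., Mao, Y., and Zhang, G. Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results. *SODA*, 2024.

da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., and Viennot, L. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.

Eisenbrand, F., Hunkenschröder, C., and Klein, K.-M. Faster algorithms for integer programs with block structure. *ICALP*, 2018.

Erdős, P. and Heilbronn, H. On the addition of residue classes mod $p$. *Acta Arithmetica*, 9, 1964.

Lueker, G. S. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12, 1998.

Olson, J. E. An addition theorem modulo $p$. *Journal of Combinatorial Theory*, 5, 1968.

Papadimitriou, C. H. and Steiglitz, K. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

Raikov, D. On the addition of point-sets in the sense of Schnirelmann. *Matematicheskii Sbornik*, 5, 1939.

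Samdani, R. and Roth, D. Efficient decomposed learning for structured prediction. *ICML*, 2012. arXiv:1206.4630.

Sontag, D., Meshi, O., Jaakkola, T., and Globerson, A. More data means less inference: A pseudo-max approach to structured learning. *NIPS*, 2010.
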